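# Sharp Convergence Conditions for Axial-Coupled Plug-and-Play Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the axial-coupled plug-and-play ADMM algorithm of Jia et al. for compressive sensing light-sheet microscopy, whose denoising step is a single Gauss–Seidel sweep through the slices. Its known guarantee is subsequential, and it assumes a proximal denoiser, bounded iterates, and a penalty $\rho>2L_f$. We prove that, for any coupling weight $\gamma>0$ and any $\alpha$-averaged black-box denoiser with an equilibrium, the whole sequence converges if $(2\alpha-1)(L_f+4\gamma)\le 2\alpha(\rho+2\gamma)$. This covers firmly nonexpansive denoisers for every $\rho>0$. It also covers all nonexpansive denoisers for $\rho\ge L_f/2$, although without the coupling these can oscillate for every $\rho$. When each pixel is exposed by some mask, we obtain an explicit linear rate that tolerates mildly expansive denoisers. For weakly convex priors, we determine the exact range of admissible moduli and remove the boundedness hypothesis. Examples with binary masks show that neither threshold can be improved as a function of $(\rho,\gamma,L_f)$.

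## 1. Introduction

Imaging a beating heart at cellular resolution calls for more planes per second than a camera can record. Compressive sensing light-sheet microscopy (CS-LSM) avoids this limit by masking several planes and adding them in one exposure. The planes must then be separated numerically.

Jia et al. [11] do this with a plug-and-play (PnP) version [17] of the alternating direction method of multipliers (ADMM). Their model penalizes differences between adjacent slices with a weight $\gamma$. One Gauss–Seidel (GS) sweep per iteration handles this penalty, so only a two-dimensional denoiser is needed.

Their main result [11, Theorem 3.5] concerns the proximal map of a prior $\psi$ that is $\kappa$-weakly convex and bounded below. Let $\lambda$ be the regularization weight and $L_f$ the Lipschitz constant of the data gradient. If $\rho>2L_f$, $\rho+2\gamma>\kappa\lambda$, and the iterates are bounded, then all accumulation points are stationary. The authors identify two limitations. Their axial-coupled experiments use $\rho<0.05$, whereas $L_f\ge1$ for binary masks. In addition, convergence for black-box denoisers is left as an open problem.

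More is known for two-block ADMM with exactly solved subproblems. PnP-ADMM converges for firmly nonexpansive denoisers [8, 15], but it can diverge for $\alpha$-averaged ones with $\alpha>1/2$ [8]. Ryu et al. [14] allow denoisers with a Lipschitz residual if the data term is strongly convex, which excludes compressive measurements. For nonconvex priors and a smooth convex data term, Themelis and Patrinos [16] require $\rho>L_f$. The recent weakly convex analysis of Mei et al. [13] requires $\rho>\max\{\kappa\lambda,\sqrt2L_f\}$. Hurault et al. [10] exchange the restriction involving $L_f$ for a Lipschitz restriction on a proximal denoiser.

These results do not cover the sweep, even for a convex prior. The sweep makes the algorithm a multi-block ADMM with a coupled objective, and multi-block ADMM can diverge on convex problems [4]. For quadratic couplings, Chen et al. [5] prove convergence with two blocks, and convergence in expectation for randomly permuted sweeps on quadratic programs.

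This paper analyzes the algorithm of [11] without modifying it. Its contributions are the following.

- **Black-box denoisers.** We give a sharp condition for convergence of the whole sequence with averaged or merely nonexpansive denoisers (Theorem 3.3). Convex priors are covered for all $\rho,\gamma>0$.
- **Linear rate.** We show that axial coupling can replace the strong convexity required in [14]. The rate does not depend on the size of the volume (Theorem 3.5).
- **Weakly convex priors.** We replace the two parameter conditions of [11] by a single weaker one and drop the boundedness hypothesis (Theorem 3.7).
- **Sharpness.** We construct divergent and periodic runs beyond the two thresholds (Propositions 4.1 and 4.2).

Section 2 recalls the model and the algorithm. Section 3 contains the convergence proofs, Section 4 gives the examples, and Section 5 lists remaining questions.

## 2. Problem Setting

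### 2.1. Forward model and notation

A volume $v=(v_1,\dots,v_S)$ consists of $S=NR\ge2$ slices in $\mathbb R^p$, recorded in $N$ shots of $R$ slices each. With diagonal binary masks $\phi_1,\dots,\phi_R$, not all zero, set
$$A=I_N\otimes[\phi_1,\dots,\phi_R],\qquad H=A^\top A,\qquad L_f=\|H\|,\qquad f(v)=\tfrac12\|Av-b\|^2 .$$
A pixel is *dark* if every mask vanishes there. Let $(Dv)_n=v_n-v_{n-1}$, with $v_0=v_S$. The axial-coupled objective is
$$F(v)=f(v)+\lambda\sum_{n=1}^S\psi(v_n)+\frac\gamma2\|Dv\|^2 .$$
Throughout, $\rho,\gamma,\lambda>0$ and $\tau:=\rho+2\gamma$.

Let $\mathcal E$ be the list of edges $(1,2),\dots,(S-1,S),(1,S)$. For $S=2$, the edge $(1,2)$ occurs twice. Let $E$ be the strictly lower triangular $S\times S$ matrix whose entry $E_{nm}$ counts the occurrences of $(m,n)$ in $\mathcal E$. It acts on volumes pixel by pixel, and $D^\top D=2I-E-E^\top$.

### 2.2. Axial-coupled reconstruction

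Given a denoiser $\mathcal K:\mathbb R^p\to\mathbb R^p$ and any $(u^0,v^0,d^0)$, Algorithm 2.1 of [11] computes
$$
\begin{aligned}
g_n^k&=\tau^{-1}\big[\rho(v_n^k+d_n^k)+\gamma(u_{n,-}^k+u_{n,+}^k)\big],\qquad u_n^{k+1}=\mathcal K(g_n^k),\qquad n=1,\dots,S,\\
v^{k+1}&=(H+\rho I)^{-1}\big(A^\top b+\rho(u^{k+1}-d^k)\big),\\
d^{k+1}&=d^k+v^{k+1}-u^{k+1}.
\end{aligned}\tag{2.1}
$$
Here $u_{n,\pm}^k$ are the latest values of the two cyclic neighbors of slice $n$. On an edge $(m,n)\in\mathcal E$, slice $m$ reads $u_n^k$ and slice $n$ reads $u_m^{k+1}$. The scaled denoising residual is therefore
$$q^{k+1}:=\tau(g^k-u^{k+1})=\rho(v^k+d^k-u^{k+1})+\gamma(Eu^{k+1}+E^\top u^k-2u^{k+1}).\tag{2.2}$$

Put $s^k=v^k-d^k$. For $k\ge1$, the last two updates give
$$\rho d^k=-\nabla f(v^k),\qquad s^{k+1}=u^{k+1}-d^k,\qquad s^{k+1}-s^k=u^{k+1}-v^k.\tag{2.3}$$
Thus $s^k$ determines $v^k=(H+\rho I)^{-1}(A^\top b+\rho s^k)$ and $d^k$. The sweep never reads $u_1^k$. For $k\ge1$, the algorithm is consequently an iteration $X^{k+1}=T(X^k)$ on *states* $X=(s,u_2,\dots,u_S)$. We equip states with the Euclidean norm
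$$\|X\|_*^2=\rho\|s\|^2+\gamma\sum_{(m,n)\in\mathcal E}\|u_n\|^2 .$$

By (2.2) and (2.3), the fixed points of $T$ correspond, through $u=v=v^\star$, to the solutions of
$$v_n^\star=\mathcal K\Big(v_n^\star-\tau^{-1}\big[\nabla f(v^\star)+\gamma D^\top Dv^\star\big]_n\Big),\qquad n=1,\dots,S .\tag{2.4}$$
We call these solutions *equilibria*.

The *proximal case* is $\mathcal K=\operatorname{prox}_{\lambda\psi/\tau}$, where $\psi$ is proper and closed, $\psi+\frac\kappa2\|\cdot\|^2$ is convex, and $\kappa\lambda<\tau$. We write $\partial\psi(x)=\partial(\psi+\frac\kappa2\|\cdot\|^2)(x)-\kappa x$. In this case $u_n^{k+1}=\mathcal K(g_n^k)$ is equivalent to $q_n^{k+1}\in\lambda\partial\psi(u_n^{k+1})$, and (2.4) is equivalent to $0\in\partial F(v^\star)$.

## 3. Convergence Analysis

All three theorems use one identity, which compares two runs of the algorithm. Apply one iteration to each of two states. A hat denotes the difference between corresponding quantities, and a superscript $+$ denotes an updated value. With $B=H(H+\rho I)^{-1}$, we have $0\preceq B\prec I$ and
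$$\hat d=-B\hat s=-H\hat v/\rho .$$
Define $e=\hat u^+-\hat v=\hat s^+-\hat s$ and
$$y=\rho(e-\hat d),\qquad z_n=\gamma(2\hat u_n^+-\hat u_{n,-}-\hat u_{n,+}),\qquad G=\sum_{n=1}^S\big(\|\hat u_n^+-\hat u_{n,-}\|^2+\|\hat u_n^+-\hat u_{n,+}\|^2\big).$$
By (2.2), $\hat q^+=-(y+z)$.

**Lemma 3.1.** *For every denoiser and every pair of states,*
$$\|\hat X\|_*^2-\|\hat X^+\|_*^2=2\langle\hat q^+,\hat u^+\rangle+\rho\|e\|^2+2\|A\hat v\|^2+\gamma G.\tag{3.1}$$

*Proof.* Expand $\hat s^+=\hat u^+-\hat d$ and $\hat s=\hat v-\hat d$, and use $\rho\langle\hat v,\hat d\rangle=-\|A\hat v\|^2$. This gives
$$2\langle y,\hat u^+\rangle=\rho\big(\|\hat s^+\|^2-\|\hat s\|^2+\|e\|^2\big)+2\|A\hat v\|^2 .$$
The edge $(m,n)$ contributes to $2\langle z,\hat u^+\rangle/\gamma$ the amount
$$2\langle\hat u_m^+-\hat u_n,\hat u_m^+\rangle+2\langle\hat u_n^+-\hat u_m^+,\hat u_n^+\rangle=\|\hat u_m^+-\hat u_n\|^2+\|\hat u_n^+-\hat u_m^+\|^2+\|\hat u_n^+\|^2-\|\hat u_n\|^2 .$$
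Summed over $\mathcal E$, the first two terms on the right give $G$. Adding the identities for $y$ and $z$ proves (3.1). ∎

The identity for $y$ is the usual Douglas–Rachford computation [7]. The edgewise telescoping is in the spirit of the analysis of alternating proximal methods in [1].

### 3.1. Averaged black-box denoisers

For $\alpha\in(0,1]$, call $\mathcal K$ *$\alpha$-averaged* if $\mathcal K-(1-\alpha)I$ is $\alpha$-Lipschitz. The values $\alpha=\frac12$ and $\alpha=1$ give the firmly nonexpansive and the nonexpansive maps. No underlying prior or symmetry of the Jacobian is required.

**Assumption A.** The denoiser is $\alpha$-averaged for some $\alpha\in(0,1]$, and
$$(2\alpha-1)(L_f+4\gamma)\le2\alpha(\rho+2\gamma).\tag{3.2}$$

Condition (3.2) always holds for $\alpha\le\frac12$. For $\alpha=1$ it reads $\rho\ge L_f/2$.

Set $M=\max\{L_f,2\rho\}$ and
$$\|X\|_M^2=\|X\|_*^2-\frac{2\rho^2}{M}\langle Bs,s\rangle .$$
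This is a Euclidean norm because $2\rho^2/M\le\rho$ and $B\prec I$.

**Lemma 3.2.** *Under Assumption A, $T$ is nonexpansive in $\|\cdot\|_M$. More precisely,*
$$
\begin{aligned}
\|\hat X\|_M^2-\|\hat X^+\|_M^2\ge{}&\rho\Big(1-\frac{2\rho}M\Big)\|e\|^2+\frac{2\rho^2}M\langle Be,e\rangle\\
&+\frac\gamma2\sum_n\|\hat u_{n,-}-\hat u_{n,+}\|^2+\frac{8\gamma M}{M+4\gamma}\Big\|\frac yM-\frac z{4\gamma}\Big\|^2 .
\end{aligned}\tag{3.3}
$$

*Proof.* Substitute $\hat g=\hat u^++\hat q^+/\tau$ into $\|\hat u^+-(1-\alpha)\hat g\|^2\le\alpha^2\|\hat g\|^2$. The result is
$$2\alpha\tau\langle\hat q^+,\hat u^+\rangle\ge-(2\alpha-1)\|\hat q^+\|^2 .$$
Since $\alpha\le1$, inequality (3.2) also holds with $2\rho$ in place of $L_f$, and hence with $M$. Therefore
$$2\langle\hat q^+,\hat u^+\rangle\ge-\frac{2\|y+z\|^2}{M+4\gamma}=-\frac{2\|y\|^2}M-\frac{\|z\|^2}{2\gamma}+\frac{8\gamma M}{M+4\gamma}\Big\|\frac yM-\frac z{4\gamma}\Big\|^2 .$$
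The parallelogram law gives
$$\frac{\|z\|^2}{2\gamma}=\gamma G-\frac\gamma2\sum_n\|\hat u_{n,-}-\hat u_{n,+}\|^2 .$$
From $y=\rho(e+B\hat s)$ and $\hat s^+=\hat s+e$, we obtain
$$\|y\|^2=\rho^2\big(\|e\|^2-\langle Be,e\rangle+\langle B\hat s^+,\hat s^+\rangle-\langle B\hat s,\hat s\rangle\big)+\|H\hat v\|^2 .$$
Insert the last three displays into (3.1) and use $\|H\hat v\|^2\le M\|A\hat v\|^2$. ∎

Nonexpansiveness alone does not exclude oscillation. When $M=2\rho$, the first term on the right of (3.3) vanishes, and convergence depends on the two terms produced by the sweep.

**Theorem 3.3.** *Suppose Assumption A holds. If an equilibrium exists, then from every initial point*
$$(u^k,v^k,d^k)\to\big(v^\star,v^\star,-\nabla f(v^\star)/\rho\big)$$
*for some equilibrium $v^\star$, and*
$$\|v^{k+1}-v^k\|+\|u^k-v^k\|=o(k^{-1/2}).$$
*If no equilibrium exists, every run is unbounded.*

*Proof.* Suppose first that $T$ has a fixed point, and apply Lemma 3.2 to $X^k$ and this point. Then $e^k=s^{k+1}-s^k$, the sequence $X^k$ is bounded, and each term on the right of (3.3) is summable in $k$.

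*Step 1: $e^k$ is square-summable.* This is immediate if $M>2\rho$, so let $M=2\rho$. Write $\approx$ between two sequences whose difference is square-summable. We have
$$\Big(\frac yM-\frac z{4\gamma}\Big)_n=\frac12\Big(\frac{\hat u_{n,-}+\hat u_{n,+}}2-\hat v_n-\hat d_n\Big).$$
The last three terms of (3.3) therefore yield
$$Be^k\approx0,\qquad \hat v_n^k+\hat d_n^k\approx\hat u_{n,-}^k\approx\hat u_{n,+}^k .$$
Moreover, $\hat u^k-\hat v^k=d^{k-1}-d^k=Be^{k-1}\approx0$. On each edge $(m,n)$, it follows that
$$\hat v_m^k+\hat d_m^k\approx\hat u_n^k\approx\hat v_n^k,\qquad \hat v_n^k+\hat d_n^k\approx\hat u_m^{k+1}=\hat v_m^k+e_m^k .\tag{3.4}$$
Adding these relations gives $e_m^k\approx\hat d_m^k+\hat d_n^k$.

Next, take the difference of the first relation in (3.4) at times $k+1$ and $k$. Since $\hat v^{k+1}-\hat v^k=(I-B)e^k\approx e^k$ and $\hat d^{k+1}-\hat d^k\approx0$, we obtain $e_m^k\approx e_n^k$.

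Let $\Pi$ be the orthogonal projection that replaces each slice by the mean of all slices. The cycle is connected, so $e^k\approx\Pi e^k$. There are $S$ edges, and every slice lies on two of them. Averaging $e_m^k\approx\hat d_m^k+\hat d_n^k$ over $\mathcal E$ thus gives
$$e^k\approx2\Pi\hat d^k=-2\Pi B\hat s^k .$$
Multiplication by $B$ shows that $B\Pi B\hat s^k\approx0$. The matrices $B\Pi B=(\Pi B)^\top(\Pi B)$ and $\Pi B$ have the same kernel, so $\|\Pi Bx\|\le C\|B\Pi Bx\|$ for some constant $C$. Hence $\Pi B\hat s^k\approx0$, and $e^k\approx0$.

*Step 2: convergence.* By (2.3), $u^{k+1}-u^k=e^k-Be^{k-1}$ for $k\ge2$. Thus $\|X^{k+1}-X^k\|_M^2$ is summable. It is nonincreasing by Lemma 3.2, so it is $o(1/k)$, as in [6]. This proves the rate, because $v^{k+1}-v^k=(I-B)e^k$ and $u^k-v^k=Be^{k-1}$.

By continuity of $T$, an accumulation point of $X^k$ is a fixed point. The distance from $X^k$ to that point is nonincreasing, so the whole sequence converges to it. The limit of $(u^k,v^k,d^k)$ follows from (2.3).

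*Step 3: a bounded run yields an equilibrium.* If $X^k$ is bounded, the function $Z\mapsto\limsup_k\|X^k-Z\|_M^2$ is finite and strongly convex. Its value at $T(Z)$ is at most its value at $Z$. Its unique minimizer is therefore a fixed point of $T$. ∎

**Corollary 3.4.** *Let $\psi$ be proper, closed, and convex, and suppose $F$ has a minimizer. For all $\rho,\gamma>0$, the iterates $u^k$ and $v^k$ of the proximal case converge to a common minimizer of $F$.*

*Proof.* The proximal map is firmly nonexpansive, and the equilibria are the minimizers of $F$. ∎

### 3.2. Linear convergence and expansive denoisers

In the absence of dark pixels, the data term and the coupling together control the whole volume. Define
$$\mu=\Big[R\Big(1+\frac2\rho+\frac{R-1}\gamma\Big)\Big]^{-1}.$$

**Theorem 3.5.** *Suppose that no pixel is dark and that, for some $\nu\in[0,\mu)$,*
$$\langle\mathcal K(x)-\mathcal K(x'),x-x'\rangle\ge(1-\nu/\tau)\,\|\mathcal K(x)-\mathcal K(x')\|^2\quad\text{for all }x,x'.\tag{3.5}$$
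*Then there is exactly one equilibrium. Its state $X^\star$ satisfies, for $k\ge1$,*
$$\|X^{k+1}-X^\star\|_*^2\le\Big(1+\frac{\mu-\nu}{\rho+\gamma+\mu L_f/\rho}\Big)^{-1}\|X^k-X^\star\|_*^2 .$$

*Proof.* For an arbitrary pair of states, let $\mathcal D=\rho\|e\|^2+2\|A\hat v\|^2+\gamma G$. We first show that
$$2\mu\|\hat u^+\|^2\le\mathcal D.\tag{3.6}$$
Fix a shot and a pixel, and let $\chi\in\{0,1\}^R\setminus\{0\}$ hold the mask values there. Let $x,x',x''\in\mathbb R^R$ hold the corresponding values of $\hat u^+,\hat v,e$, so that $x=x'+x''$. Put
$$\bar x=\chi^\top x/\|\chi\|^2,\qquad \delta^2=\sum_{r<R}(x_{r+1}-x_r)^2 .$$
Since $\|\chi\|\ge1$, we have $|\bar x|\le|\chi^\top x'|+\|x''\|$. For each $j$,
$$\sum_r(x_r-x_j)^2\le\sum_r|r-j|\,\delta^2\le\tfrac12R(R-1)\delta^2 .$$
By convexity, the same bound holds with $\bar x$ in place of $x_j$. The triangle and Cauchy–Schwarz inequalities now give
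$$\|x\|^2\le\Big(\sqrt R\,|\chi^\top x'|+\sqrt R\,\|x''\|+\sqrt{\tfrac{R(R-1)}2}\,\delta\Big)^2\le\frac{2|\chi^\top x'|^2+\rho\|x''\|^2+\gamma\delta^2}{2\mu}.$$
Summing over shots and pixels proves (3.6), because $G\ge\|D\hat u^+\|^2$.

Condition (3.5) gives $\langle\hat q^+,\hat u^+\rangle\ge-\nu\|\hat u^+\|^2$. By (3.1) and (3.6),
$$\|\hat X\|_*^2-\|\hat X^+\|_*^2\ge(1-\nu/\mu)\,\mathcal D .$$
On the other hand, $\hat s^+=\hat u^++H\hat v/\rho$ implies
$$\|\hat X^+\|_*^2\le2(\rho+\gamma)\|\hat u^+\|^2+\frac{2L_f}\rho\|A\hat v\|^2\le\Big(\frac{\rho+\gamma}\mu+\frac{L_f}\rho\Big)\mathcal D .$$
Thus $T$ contracts squared distances by the stated factor, and Banach's fixed-point theorem applies. ∎

Since $L_f\le R$, the factor is bounded away from $1$ independently of $N$ and $p$.

### 3.3. Weakly convex priors

**Assumption B.** The function $\psi$ is proper, closed, $\kappa$-weakly convex, and bounded below. The denoiser is $\operatorname{prox}_{\lambda\psi/\tau}$, and $\kappa\lambda<\nu_*$, where
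$$
\nu_*=\begin{cases}
\rho(\rho+\gamma)/L_f,&\rho(\rho+\gamma)<L_f^2,\\
L_f+2(\rho+\gamma)-2L_f^2/\rho,&\rho^2<L_f^2\le\rho(\rho+\gamma),\\
\rho+2\gamma,&L_f\le\rho .
\end{cases}\tag{3.7}
$$

In each case $\nu_*\le\tau$, so the denoiser is well defined. The hypotheses of [11, Theorem 3.5] fall within the third case. Write $\Delta u^k=u^k-u^{k-1}$, define $\Delta v^k$ likewise, and let $\sigma_k^2=\|\Delta u^k\|^2+\|\Delta v^k\|^2$.

**Lemma 3.6.** *Under Assumption B, there are $c>0$ and a positive semidefinite quadratic form $Q$ such that $\Psi_k=F(u^k)+Q(\Delta u^k,\Delta v^k)$ satisfies*
$$\Psi_{k+1}\le\Psi_k-c(\sigma_k^2+\sigma_{k+1}^2),\qquad k\ge2.\tag{3.8}$$

*Proof.* Put $\nu=\kappa\lambda$, $J=H/\rho$, and $\ell=\max\{1,L_f/\rho\}$. The eigenvalues of $J$ lie in $[0,\ell]$. Let $a_k=\|A\Delta v^k\|^2$ and $w=\Delta v^{k+1}-\Delta v^k$. For $k\ge2$, (2.1) and (2.3) give
$$u^k-v^k=J\Delta v^k,\qquad s^k-s^{k-1}=(I+J)\Delta v^k,\qquad \Delta u^{k+1}=\Delta v^{k+1}+Jw.\tag{3.9}$$
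Squaring the last relation yields
$$\rho\|\Delta u^{k+1}\|^2=\rho\|\Delta v^{k+1}\|^2+a_{k+1}-a_k+\rho\langle J(I+J)w,w\rangle.\tag{3.10}$$

The augmented Lagrangian at the $k$th iterate is
$$\mathcal L_k=f(v^k)+(F-f)(u^k)+\rho\langle d^k,v^k-u^k\rangle+\tfrac\rho2\|v^k-u^k\|^2 .$$
Expanding the quadratic $f$ about $v^k$ and using (2.3) and (3.9), we find
$$\mathcal L_k=F(u^k)+\tfrac\rho2\langle(J^2-J^3)\Delta v^k,\Delta v^k\rangle.\tag{3.11}$$

The next estimate is the one derived in the proof of [11, Theorem 3.1]. Each slice update minimizes the Lagrangian in a block in which it is $(\tau-\nu)$-strongly convex. The $v$-update minimizes a quadratic with Hessian $H+\rho I$. The dual update adds $\rho\|d^{k+1}-d^k\|^2$. Hence
$$\mathcal L_{k+1}-\mathcal L_k\le-\tfrac{\tau-\nu}2\|\Delta u^{k+1}\|^2-\tfrac\rho2\|\Delta v^{k+1}\|^2-\tfrac12a_{k+1}+\rho\|J\Delta v^{k+1}\|^2.\tag{3.12}$$

We now construct $W_k$ and $c_0>0$ such that
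$$W_{k+1}\le W_k-c_0\|\Delta u^{k+1}\|^2\tag{3.13}$$
and $W_k-F(u^k)$ is a positive semidefinite form in $(\Delta u^k,\Delta v^k)$.

*First case of (3.7).* Here $\ell=L_f/\rho>1$. Let $\mathcal N_k=\|X^k-X^{k-1}\|_*^2$. Weak convexity gives $\langle q^{k+1}-q^k,\Delta u^{k+1}\rangle\ge-\nu\|\Delta u^{k+1}\|^2$. Apply Lemma 3.1 to $X^k$ and $X^{k-1}$, for which $e=(I+J)w$. We obtain
$$\mathcal N_{k+1}-\mathcal N_k\le2\nu\|\Delta u^{k+1}\|^2-\rho\|(I+J)w\|^2-2a_k.\tag{3.14}$$
Set $W_k=\mathcal L_k+\frac12(\ell-\frac12)\mathcal N_k-\ell a_k$. Combine (3.12) and (3.14) with $\rho\|J\Delta v^{k+1}\|^2\le\ell a_{k+1}$, and then use (3.10):
$$
\begin{aligned}
W_{k+1}-W_k&\le(\ell\nu-\tfrac\tau2)\|\Delta u^{k+1}\|^2-\tfrac12\big(\rho\|\Delta v^{k+1}\|^2+a_{k+1}-a_k\big)-\tfrac\rho2(\ell-\tfrac12)\|(I+J)w\|^2\\
&=-(\rho+\gamma-\ell\nu)\|\Delta u^{k+1}\|^2+\tfrac\rho2\big\langle(I+J)\big[J-(\ell-\tfrac12)(I+J)\big]w,w\big\rangle .
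\end{aligned}
$$
The last term is nonpositive, since $\frac x{1+x}\le\frac\ell{1+\ell}\le\frac\ell2\le\ell-\frac12$ on $[0,\ell]$. Thus (3.13) holds with $c_0=\rho+\gamma-\ell\nu=\ell(\nu_*-\nu)$.

By (3.9) and (3.11), $W_k-F(u^k)$ is a nonnegative form in $\Delta u^k$ plus $\frac\rho2\langle h(J)\Delta v^k,\Delta v^k\rangle$, where
$$h(x)=x^2-x^3+(\ell-\tfrac12)(1+x)^2-2\ell x=(\ell-x)(1+x^2)+\tfrac12(x^2-1).$$
Both summands on the right are nonnegative on $[1,\ell]$. On $[0,1]$, we have $h(x)\ge(1-x)-\frac12(1-x^2)\ge0$.

*Second and third cases of (3.7).* Let $\theta=2\ell^2-\ell-1\ge0$, so that $\nu_*=\tau-\rho\theta$. On $[0,\ell]$ we have $2x^2-x-1\le\theta$. Using this and (3.10), the last three terms of (3.12) sum to at most
$$\tfrac{\rho\theta}2\|\Delta v^{k+1}\|^2\le\tfrac\theta2\big(\rho\|\Delta u^{k+1}\|^2-a_{k+1}+a_k\big).$$
Thus $W_k=\mathcal L_k+\frac\theta2a_k$ satisfies (3.13) with $c_0=\frac12(\nu_*-\nu)$. Furthermore,
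$$W_k-F(u^k)=\tfrac\rho2\langle J(\theta I+J-J^2)\Delta v^k,\Delta v^k\rangle .$$
This form is nonnegative because $x^2-x\le\ell^2-\ell\le\theta$ on $[0,\ell]$.

*Completion.* Bound half of the decrease in (3.13) from below by (3.10). This shows that $W_k+\frac{c_0}{2\rho}a_k$ decreases by at least $\frac{c_0}2\sigma_{k+1}^2$ at step $k$. Therefore
$$\Psi_k=W_k+\frac{c_0}{2\rho}a_k+\frac{c_0}4\sigma_k^2$$
has the required form and satisfies (3.8) with $c=c_0/4$. ∎

Adding an energy of increments to the augmented Lagrangian is a device used in [9]. The weights above were suggested by frequency-domain multiplier tests of the kind described in [12].

For convergence of the whole sequence, we use the following form of [2, Theorem 2.9]. Let $\mathcal H$ be proper, lower semicontinuous, and semialgebraic. Suppose that, for some $c_1,c_2>0$,
$$\mathcal H(x^{k+1})+c_1\|x^{k+1}-x^k\|^2\le\mathcal H(x^k),\qquad\operatorname{dist}(0,\partial\mathcal H(x^{k+1}))\le c_2\|x^{k+1}-x^k\|.$$
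If a subsequence satisfies $x^{k_j}\to\bar x$ and $\mathcal H(x^{k_j})\to\mathcal H(\bar x)$, then $x^k\to\bar x$ and $\sum_k\|x^{k+1}-x^k\|<\infty$.

**Theorem 3.7.** *Under Assumption B, every run of (2.1) has the following properties.*

1. *We have $\sup_{k\ge1}F(u^k)<\infty$ and*
$$\sum_{k\ge2}\big(\sigma_k^2+\|u^k-v^k\|^2+\operatorname{dist}^2(0,\partial F(u^k))\big)<\infty .$$
*Every accumulation point $(u^\star,v^\star,d^\star)$ satisfies $u^\star=v^\star$ and $0\in\partial F(v^\star)$.*
2. *The run is bounded if $F$ is coercive. This is always the case when no pixel is dark.*
3. *If $\psi$ is semialgebraic, then either $\|u^k\|\to\infty$ or the whole run converges and has finite length.*

*Proof.* Since $F$ is bounded below, (3.8) gives $\sum_k\sigma_k^2<\infty$ and $F(u^k)\le\Psi_2$ for $k\ge2$. By (2.2) and (2.3), the subgradient
$$\xi^k:=q^k+\nabla f(u^k)+\gamma D^\top Du^k\in\partial F(u^k)$$
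equals $(H-\rho I)(s^k-s^{k-1})-\gamma E^\top\Delta u^k$ for $k\ge2$. By (3.9), $\|\xi^k\|+\|u^k-v^k\|\le C\sigma_k$. The graph of $\partial F$ is closed because $F$ is closed and weakly convex. This proves part 1.

If $F$ is coercive, then $u^k$ is bounded. So are $v^k$ and $d^k$, by part 1 and (2.3). If no pixel is dark, then $\sum_r\phi_r$ is invertible, so $\ker A\cap\ker D=\{0\}$. The quadratic part of $F$ is then strongly convex, which proves part 2.

For part 3, suppose that $u^{k_j}\to u^\star$. Take $\mathcal H(u,u',v')=F(u)+Q(u',v')$ and $x^k=(u^k,\Delta u^k,\Delta v^k)$. The first hypothesis of the quoted theorem follows from (3.8) and $\|x^{k+1}-x^k\|^2\le3(\sigma_k^2+\sigma_{k+1}^2)$. The second follows from
$$\operatorname{dist}(0,\partial\mathcal H(x^{k+1}))\le C'\sigma_{k+1}\le C''\|x^{k+1}-x^k\|,$$
where the last step uses the third identity in (3.9). Finally,
$$F(u^\star)\ge F(u^{k_j})+\langle\xi^{k_j},u^\star-u^{k_j}\rangle-\tfrac{\kappa\lambda}2\|u^\star-u^{k_j}\|^2 .$$
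Together with lower semicontinuity, this gives $\mathcal H(x^{k_j})\to\mathcal H(u^\star,0,0)$. The quoted theorem now yields $\sum_k\sigma_k<\infty$, and (2.3) transfers the conclusion to $d^k$. ∎

**Remark 3.8.** Corollary 3.4 covers the Tikhonov and total variation (TV) priors at the parameter values used in [11]. TV is not coercive by itself, since it vanishes on constant images. However, $\|Av\|+\|Dv\|+\sum_n\mathrm{TV}(v_n)$ is a norm, so $F$ is coercive and has a minimizer.

**Remark 3.9.** The case $\alpha=1$ of Theorem 3.3 fails without axial coupling. Take $\gamma=0$, $R\ge2$, $b=0$, and $\mathcal K=-I$. Start from $d^0=0$ and a nonzero $v^0\in\ker A$. Then $v^k=(-1)^kv^0$ for every $\rho$.

**Remark 3.10.** Theorem 3.5 applies with $\nu=0$ to every firmly nonexpansive denoiser. It also applies under the assumption of [14] that $\mathcal K-I$ is $\varepsilon$-Lipschitz, with $\varepsilon\le1$. In that case $\mathcal K-\frac{1+\varepsilon}2I$ is $\frac{1+\varepsilon}2$-Lipschitz, which is (3.5) with $\nu=\tau\varepsilon/(1+\varepsilon)$. Linear convergence follows when this number is below $\mu$. Dark pixels must be excluded: for $\mathcal K=(1+\varepsilon)I$, $d^0=0$, and $u^0=v^0>0$, the values at a dark pixel grow geometrically.

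## 4. Examples and Sharpness

Replacing $(A,b,\rho,\gamma,\lambda)$ by $(cA,cb,c^2\rho,c^2\gamma,c^2\lambda)$ changes neither the iterates nor the validity of Assumptions A and B. Examples with $L_f=1$ therefore suffice to show that these conditions are optimal in terms of $(\rho,\gamma,L_f)$. We also give examples for every compression ratio $R$.

### 4.1. Divergence for averaged denoisers

**Proposition 4.1.** *Fix any masks, let $\Lambda=\|H+\gamma D^\top D\|$, and suppose that $\alpha\in(0,1]$ satisfies $(2\alpha-1)\Lambda>2\alpha\tau$. Duplicate every pixel, which preserves $L_f$ and $\Lambda$, and set $b=0$. Then there is a linear $\alpha$-averaged denoiser for which $0$ is an equilibrium and some run grows geometrically.*

*Proof.* Identify the duplicated slices with $\mathbb C^p$ and take $\mathcal K=cI$. This map is $\alpha$-averaged for every $c$ in the disc $\Omega=\{c\in\mathbb C:|c-(1-\alpha)|<\alpha\}$. The iteration matrix $T_c$ is a polynomial in $c$. By Vesentini's theorem [18], the spectral radius of a holomorphic matrix function is subharmonic. Denote the spectral radius of $T_c$ by $r(c)$.

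The hypothesis implies $\alpha>\frac12$ and $0<\tau/(\Lambda-\tau)<2\alpha-1$. Hence $\Omega$ contains both $0$ and $c_0=-\tau/(\Lambda-\tau)$. For $c=0$, we have $u^+=0$ and $s^+=Bs$, so $r(0)<1$. For $c=c_0$, a leading eigenvector of $H+\gamma D^\top D$ solves (2.4), so $r(c_0)\ge1$.

If $r\le1$ on $\Omega$, the maximum principle would force $r\equiv1$, contradicting $r(0)<1$. Thus $r(c)>1$ for some $c\in\Omega$. ∎

For $R=1$ and even $N$, we have $\Lambda=L_f+4\gamma$. Condition (3.2) is then exact, including its boundary. For arbitrary masks, $L_f\le\Lambda\le L_f+4\gamma$, so the bounds on $\rho$ in Theorem 3.3 and Proposition 4.1 differ by at most $2\gamma$.

### 4.2. Periodic runs for weakly convex priors

The third case of (3.7) admits every $\kappa\lambda<\tau$. It remains to examine the first two cases.

**Proposition 4.2.** *Let $\nu_*<\kappa\lambda<\tau$, where $\nu_*$ is evaluated at $L_f=R$. Consider either of the following situations:*

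- *(a) $\rho(\rho+\gamma)<R^2$, with any $R$ and $N$ such that $NR\ge2$;*
- *(b) $R=1$ and $\rho^2<1\le\rho(\rho+\gamma)$, with $N$ chosen suitably.*

*Then there are binary masks with $L_f=R$ and a proper, closed, semialgebraic, $\kappa$-weakly convex $\psi$ with compact domain such that, for $b=0$, some run is periodic and satisfies $u^k\ne v^k$ and $0\notin\partial F(v^k)$ for all $k$.*

*Proof.* *Reduction to an eigenvalue problem.* Let $H_i\in\mathbb R^{S\times S}$ be the restriction of $H$ to pixel $i$. Let $t\in\mathbb R^p$ be a unit vector that is nonzero at some dark pixel. Take $\zeta=e^{\mathrm i\omega}$, where $2\pi/\omega$ is a large integer, and define
$$Y(h)=\frac{\rho\,(h+\rho(1-\zeta))}{\rho+h(1-\zeta)}=h-\mathrm i\omega\Big(\rho-\frac{h^2}\rho\Big)+O(\omega^2),$$
$$Z=\sum_it_i^2\,Y(H_i)+\gamma(2I-E-\zeta E^\top).$$
Suppose that $Zx=\eta x$ for a real $\eta\in(0,\kappa\lambda)$, and that $t_iH_ix\ne0$ for some $i$. Let $\psi=-\frac\eta{2\lambda}\|\cdot\|^2$ on the segment $[-t,t]$, and let $\psi=+\infty$ elsewhere. Define complex volumes $U,V$ pixel by pixel, and a sequence, by
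$$U(i)=t_ix,\qquad V(i)=\rho\big(\rho I+(1-\zeta)H_i\big)^{-1}U(i),$$
$$(u^k,v^k,d^k)=\operatorname{Re}\big[\varepsilon\zeta^{-k}(U,V,-HV/\rho)\big].$$

The $v$- and $d$-updates hold because $U=V+(1-\zeta)HV/\rho$. By (2.2), the value of $q^k$ at pixel $i$ is
$$-\operatorname{Re}\big[\varepsilon\zeta^{-k}\big(Y(H_i)+\gamma(2I-E-\zeta E^\top)\big)t_ix\big].$$
Hence $\langle q_n^k,t\rangle=-\eta\langle u_n^k,t\rangle$. For small $|\varepsilon|$, each $u_n^k$ lies in the relative interior of the segment, where $\lambda\partial\psi(u_n^k)=-\eta u_n^k+t^\perp$. The denoising update therefore holds as well.

The run is periodic and $U\ne V$. Excluding finitely many arguments of $\varepsilon\ne0$ ensures that $u^k\ne v^k$ for all $k$. At the dark pixel, $u^k$ and $v^k$ agree, so $v_n^k\in\mathbb Rt$ would force $v_n^k=u_n^k$. Thus $v^k\notin\operatorname{dom}F$, and $v^k$ is not stationary. It remains to produce $\eta$ and $x$.

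*Case (a).* Use $R+2$ pixels:

- one pixel open in every mask, with $t_i^2=\beta$;
- for each $r$, one pixel open only in mask $r$, with $t_i^2=\delta$;
- one dark pixel, with $t_i^2=1-\beta-R\delta$.

Then $L_f=R$. With $P=I_N\otimes(\mathbf 1\mathbf 1^\top/R)$,
$$Z=\beta RP+\delta I+\gamma D^\top D-\mathrm i\omega\Big(\rho I-\frac{\beta R^2P+\delta I}\rho+\gamma E^\top\Big)+O(\omega^2).$$
At $\omega=0$, this matrix is symmetric and has the eigenvector $\mathbf 1$ with eigenvalue $\beta R+\delta$. The eigenvalue is simple unless $\gamma D^\top D-\beta R(I-P)$ is singular on $\mathbf 1^\perp$. That happens for only finitely many $\beta$, because the determinant is a polynomial in $\beta$ that is nonzero at $0$.

Choose a small $\delta>0$ such that $\beta_0=(\rho(\rho+\gamma)-\delta)/R^2$ avoids these values and
$$\beta_0>0,\qquad\beta_0+R\delta<1,\qquad\beta_0R+\delta<\kappa\lambda .$$
Near $(0,\beta_0)$, the simple eigenvalue continues to a smooth function $\eta(\omega,\beta)$. Since $\mathbf 1^\top E^\top\mathbf 1=S$, first-order perturbation gives
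$$\lim_{\omega\to0}\frac{\operatorname{Im}\eta(\omega,\beta)}\omega=\frac{\beta R^2+\delta}\rho-\rho-\gamma .$$
This expression changes sign at $\beta_0$. By the intermediate value theorem, for all small $\omega>0$ there is $\beta(\omega)\to\beta_0$ at which $\eta$ is real. This eigenvalue tends to $\beta_0R+\delta\in(0,\kappa\lambda)$. Its suitably normalized eigenvector tends to $\mathbf 1$, so $Px\ne0$, as required.

*Case (b).* Use one open pixel and one dark pixel, with $t_i^2$ equal to $\beta$ and $1-\beta$. Put $c_*=(1-\rho^2)/(\rho\gamma)\in(0,1]$. For $c\in(0,c_*)$, we have $\beta_0:=\rho(\rho+\gamma c)\in(0,1)$, and
$$\beta_0+2\gamma(1-c)\to\nu_*\qquad\text{as }c\uparrow c_* .$$
Choose integers $j$ and $S=N\ge2$ such that $c=\cos(2\pi j/S)$ lies in $(0,c_*)$ and $\beta_0+2\gamma(1-c)<\kappa\lambda$.

Set $\vartheta=(\omega+2\pi j)/S$ and $x_n=e^{-\mathrm in\vartheta}$. Then
$$(E+\zeta E^\top)x=\big(e^{\mathrm i\vartheta}+e^{\mathrm i(\omega-\vartheta)}\big)x,$$
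where the first and last rows use $e^{\mathrm iS\vartheta}=\zeta$. Thus $x$ is an eigenvector of $Z$ with eigenvalue
$$\eta(\omega,\beta)=\beta Y(1)+(1-\beta)Y(0)+2\gamma\big(1-e^{\mathrm i\omega/2}\cos(\vartheta-\omega/2)\big).$$
As $\omega\to0$, we have $\eta\to\beta+2\gamma(1-c)$ and $\operatorname{Im}\eta/\omega\to\beta/\rho-\rho-\gamma c$. The latter limit changes sign at $\beta_0$, so the intermediate value theorem again gives a real eigenvalue in $(0,\kappa\lambda)$. Finally, $H_ix=x\ne0$ at the open pixel. ∎

For $R=1$, the two situations cover all $\rho<L_f$. Within the range $\kappa\lambda<\tau$ considered in [11], the threshold (3.7) is therefore exact, apart from the equality $\kappa\lambda=\nu_*$. Its first branch, which governs small penalties, is exact for every compression ratio and every number of shots.

## 5. Conclusion and future work

We obtained sharp convergence conditions for axial-coupled PnP-ADMM with averaged black-box denoisers and with weakly convex priors. The coupling benefits the iteration in three ways. It makes nonexpansive denoisers convergent when $\rho\ge L_f/2$. It gives a linear rate when no pixel is dark. The admissible weak convexity modulus also increases with $\gamma$.

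The black-box theorems rest on operator inequalities that we have not verified for BM3D or for the pretrained networks used in [11]. Moreover, Theorem 3.5 allows only a small expansion when $\gamma$ is small. Two mathematical questions remain open: the boundary case $\kappa\lambda=\nu_*$, and the exact thresholds for a prescribed set of masks with $R\ge2$.
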